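# A SHORT PROOF OF PARETO OPTIMALITY FOR STRICTLY DOMINATING REFERENCE POINTS AND CLOSED CONNECTED BICRITERIA SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Skulimowski (1987) showed that minimizing the distance to a strictly dominating reference point gives a Pareto optimal solution, provided that the norm is strictly increasing on the ordering cone and the search is confined to points above the reference point. His principal theorem removes this constraint for connected attainable sets in the plane, under a further condition on the unit ball. We prove that theorem by examining a single attainable point, with no description of the Pareto set or of the set of strictly dominating points. As in the original proof, the attainable set is closed and the condition on the ball refers to a basis spanning the ordering cone. The printed statement is looser in these two respects, and we show by examples that it is then false. Our condition on the ball is a weakened form of the original one, and it is necessary.

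## 1. Introduction.

A compromise solution of a vector optimization problem with attainable set $X$ is often chosen by fixing a reference point $y$ and solving

$$\|x-y\|\to\min,\qquad x\in X. \tag{1}$$

One then needs to know that the solutions of (1) are nondominated.

When all of $X$ lies above $y$, this follows from monotonicity of the norm, cf. Wierzbicki (1975), Rolewicz (1975) and Jahn (1984). A more recent treatment of that setting is given by Weidner (2016, Sec. 9). Skulimowski (1987), cited below as [S], passed to the larger class of strictly dominating points. His result has two forms. Thm. 3.3 of [S] holds in any Banach space but adds the constraint $x\ge y$ to (1). Thm. 4.3 of [S], which carries the difficulty, dispenses with the constraint for connected $X\subset\mathbb R^2$.

The proof of Thm. 4.3 in [S] is the only one known to us. It rests on a representation of all strictly dominating points in terms of the connected components of the Pareto set ([S], Lemma 4.1 and Thm. 4.2). Each component is given a local ideal point and two edge points. Four possible positions of $y$ are then treated in turn, with the help of separating curves and a further scalarization result ([S], Prop. 3.1).

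We will avoid all of these steps by showing that the constraint $x\ge y$ holds automatically. If $x$ lies to the left of $y$, then the lowest attainable point on the vertical line through $y$ is closer to $y$ than $x$ is.

Two ingredients come from [S]. Minimal points on the boundary of the translated cone appear there in Lemma 4.1, and the highest point of a ball appears in the proof of Thm. 4.3. Our contribution is the direct comparison of these two points.

The whole proof is in Sec. 3. Sec. 4 is not needed for it, and serves to compare our statement with the one printed in [S].

## 2. Basic definitions and assumptions.

Let $E$ be a normed space ordered by a closed, convex, pointed cone $\Theta$, so that $a\le b$ means $b-a\in\Theta$. We say that $a$ *dominates* $b$ if $a\le b$ and $a\ne b$. A point of $A\subset E$ is *minimal* in $A$ if no point of $A$ dominates it. The set of such points is denoted by $P(A)$. We write $[a,b]$ for the segment joining $a$ and $b$, and $K$ for the closed unit ball.

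**Definition 2.1.** A point $y\in E$ is *strictly dominating* for $X\subset E$ if

$$P\big(X\cap(y+\Theta)\big)=P(X)\cap(y+\Theta)\neq\emptyset. \tag{2}$$

The equality is Def. 2.5 of [S]. Nonemptiness says that $y$ is partly dominating, which [S] takes as part of the notion (cf. its Introduction and Prop. 2.3).

Two conditions on the norm will be used. The first is that of Rolewicz (1975), numbered (9) in [S]. In terms of the order it reads

$$0\le a\le b,\quad a\neq b\quad\Longrightarrow\quad\|a\|<\|b\|. \tag{3}$$

The second concerns $E=\mathbb R^2$ with $\Theta$ spanned by a basis. We take coordinates in that basis, so that $\Theta=\mathbb R^2_+$, and require:

$$\text{for } i=1,2,\text{ the maximum of } z_i \text{ over } K \text{ is attained at some point of }\Theta. \tag{4}$$

By scaling, the same then holds for every closed ball centred at $0$.

**Remark 2.1.** In these coordinates, condition (18) of [S] asks that *every* maximizer of $z_i$ over $K$ belong to $\Theta\cup(-\Theta)$. A maximizer has $z_i>0$, so it is not in $-\Theta$. Hence (18) implies (4).

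## 3. Distance minimization with respect to strictly dominating points.

We begin with the constrained form, Thm. 3.3 of [S]. Its proof is the classical monotonicity argument, included for completeness.

**Theorem 3.1.** *Let the norm in $E$ satisfy (3) and let $y$ be strictly dominating for $X\subset E$. Then every point $x$ of $X\cap(y+\Theta)$ nearest to $y$ is minimal in $X$.*

Proof: If $w\in X\cap(y+\Theta)$ dominated $x$, then (3) would give $\|w-y\|<\|x-y\|$. So $x$ is minimal in $X\cap(y+\Theta)$, and by (2) it is minimal in $X$.

q.e.d.

We now come to the main theorem, Thm. 4.3 of [S].

**Theorem 3.2.** *Let $\Theta\subset\mathbb R^2$ be spanned by a basis and let the norm satisfy (3) and (4). Let $X\subset\mathbb R^2$ be closed and connected, and let $y$ be strictly dominating for $X$. Then every point $x$ of $X$ nearest to $y$ satisfies $x\ge y$ and is minimal in $X$.*

Proof: Translate so that $y=0$. By Thm. 3.1 it is enough to show that $x\ge0$. Suppose not. The two coordinates play the same role, so we may assume $x_1<0$.

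By (2) there is a point $p\in P(X)$ with $p\ge0$. Since $X$ is connected and $x_1<0\le p_1$, the set $X$ meets the axis $z_1=0$. It has no point on the negative half of this axis, for such a point would dominate $p$. Being closed, $X$ therefore has a lowest point $q=(0,t)$ on the axis, and $t\ge0$.

Any $z$ with $0\le z\le q$ lies on the axis. Thus $q$ is minimal in $X\cap\Theta$, and by (2) it is minimal in $X$. In particular $x$ does not dominate $q$, which forces $x_2>t$.

By (4), the second coordinate attains its maximum over the ball $\{z:\|z\|\le\|x\|\}$ at some $v\ge0$. Then $v_2\ge x_2>t$, so $0\le q\le v$ and $q\neq v$. Now (3) gives

$$\|q\|<\|v\|\le\|x\|,$$

contrary to the choice of $x$.

q.e.d.

The criterion for disconnected sets, Cor. 4.1 of [S], follows directly. Closedness of $X+\Theta$ is a standing assumption of that paper.

**Corollary 3.1.** *Let the cone and the norm be as in Thm. 3.2. Let $X\subset\mathbb R^2$ be such that $Y=X+\Theta$ is closed, and let $y$ be strictly dominating for $Y$. Then every point of $X$ nearest to $y$ is minimal in $X$.*

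Proof: Any two translates of $\Theta$ meet, so $Y$ is connected. Being closed and nonempty, $Y$ has a point nearest to $y$. By Thm. 3.2 this point is minimal in $X+\Theta$, so it belongs to $X$. Hence $X$ and $Y$ are at the same distance from $y$. A nearest point of $X$ is therefore a nearest point of $Y$. It is minimal in $Y$ by Thm. 3.2, and so also in $X$.

q.e.d.

The weighted norms $(w_1|z_1|^s+w_2|z_2|^s)^{1/s}$, with $w_1,w_2>0$ and $1\le s<\infty$, satisfy (3). They also satisfy (4), with maximizers on the positive half-axes. This gives Cor. 4.2 of [S].

## 4. Further properties of the assumptions.

The printed statement of Thm. 4.3 in [S] is looser than its proof in two respects. We show that it cannot be taken literally in either.

### 4.1. The choice of coordinates.

The statement in [S] allows (18) to refer to a basis spanning a cone $\Theta_1\supset\Theta$, whereas the proof takes a basis spanning $\Theta$ itself. The next proposition shows that, among the norms and nonzero cones in the plane satisfying (3), Thm. 3.2 covers *every* pair for which nearest points are always minimal. The cone $\{0\}$ is trivial, since it makes all points minimal.

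**Proposition 4.1.** *Let $E=\mathbb R^2$, and suppose that either*

*a) $\Theta$ is spanned by a basis and (4) fails, or*

*b) $\Theta$ is a half-line.*

*Then there is a compact connected set $X$ for which $0$ is strictly dominating and some point nearest to $0$ is not minimal.*

Proof: a) Say (4) fails for $i=2$, and let $x$ maximize $z_2$ over $K$. Then $x_1<0<x_2$, and $c=(0,x_2)$ is not in $K$. Choose $q=(0,t)$ with $0<t<x_2$ so that $[c,q]$ misses $K$. Put

$$w=x-(1,0),\qquad X=[w,c]\cup[c,q].$$

The only minimal point of $X\cap\Theta=[c,q]$ is $q$. It is also minimal in $X$, being the unique lowest point, so (2) holds for $y=0$. The set $X$ misses the interior of $K$, so $x$ is a nearest point. It is dominated by $w$.

b) Choose coordinates in which the unit vector of $\Theta$ is $p=(0,1)$, and let $x$ maximize $z_1$ over $K$. Put

$$X=[x-p,x]\cup\{u/\|u\|:u\in[x,p]\}.$$

This set meets the line $z_1=0$ only at $p$, so (2) holds for $y=0$. Again $X$ misses the interior of $K$, so $x$ is a nearest point. It is dominated by $x-p$.

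q.e.d.

**Example 4.1.** Let $\Theta=\mathbb R^2_+$ and $\|z\|^2=z_1^2+z_1z_2+z_2^2$, so that (3) holds. The positively oriented basis $(2,-1)$, $(-1,2)$ spans a cone $\Theta_1\supset\Theta$. Its coordinate functions are $(2z_1+z_2)/3$ and $(z_1+2z_2)/3$. Their only maximizers over $K$ are $(1,0)$ and $(0,1)$ respectively, so (18) of [S] holds with respect to $\Theta_1$.

However, the only maximizer of $z_2$ over $K$ is $(-1,2)/\sqrt3\notin\Theta$. By Prop. 4.1 a), the theorem is false if an arbitrary $\Theta_1\supset\Theta$ is admitted.

### 4.2. Closedness of the attainable set.

Closedness of $X$ is assumed in Lemma 4.1 and Thm. 4.2 of [S], on which Thm. 4.3 depends, but it is not repeated in Thm. 4.3. The standing assumptions of [S] are that $X$ is *$\Theta$-closed* ($X+\Theta$ is closed) and *$\Theta$-complete* ($X\subset P(X)+\Theta$). These cannot replace it.

**Example 4.2.** Take the Euclidean norm, $\Theta=\mathbb R^2_+$, and the connected set

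$$X=\big([-2,-1]\times\{1\}\big)\cup\big(\{-2\}\times[1,3]\big)\cup\big([-2,2]\times(2,3]\big)\cup\big(\{2\}\times[0,3]\big).$$

Here $P(X)=\{(-2,1),(2,0)\}$ and $X+\Theta=P(X)+\Theta$, so both standing assumptions hold. The only minimal point of $X\cap\Theta$ is $(2,0)$, so $0$ is strictly dominating. Yet the point nearest to $0$ is $(-1,1)$, which is dominated by $(-2,1)$.

**Remark 4.1.** The proof of Thm. 3.2 uses closedness only to obtain the lowest point $q$. It is therefore enough that $X\cap(y+\Theta)$ be closed.

## 5. Final remarks.

The dimension enters the proof of Thm. 3.2 through the fact that each boundary face of a planar cone is a half-line, and hence totally ordered. The theorem does not extend to $\mathbb R^3$, even for the Euclidean norm and $\Theta=\mathbb R^3_+$. To see this, let $X$ be the polygonal line with successive vertices

$$(2,0,0),\quad(2,2,-2),\quad(-2,2,-2),\quad(-2,1,0),\quad(-1,1,0).$$

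The first vertex is the only point of $X$ in $\Theta$. It is minimal, because all other points of $X$ have $z_2>0$. So $0$ is strictly dominating. The point nearest to $0$ is the last vertex, and the preceding vertex dominates it. Removing the constraint from Thm. 3.1 for three criteria thus requires more of $X$ than compactness and connectedness.
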